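# EQUIVALENCE AND SINGULARITY OF GAUSSIAN LABELING PROCESSES ON A BOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The base measure of the Dirichlet labeling process is the law of a stationary Gaussian field on $\mathbb R^d$ cut at finitely many thresholds. We ask which features of the latent covariance can be read from one label function observed everywhere on a bounded domain. For isotropic covariances with a power expansion at the origin and roughness index $H<1$, we give a complete answer. The labels determine $H$ and the normalized irregular coefficients up to and including relative order $(d-H)/2$, which is half the dimension of the label boundaries. Models that agree in these quantities have equivalent label laws, whatever their thresholds. Models that disagree are mutually singular apart from the constant labelings. For the Gaussian field itself the corresponding order is $d/2$. In particular, when $d\le4$ the decay parameter of the exponential covariance cannot be consistently estimated from a fixed number of curves, however many labels are used. When $d\ge5$, one nonconstant label function determines it.

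*Key words and phrases:* Clipped Gaussian field, Dirichlet labeling process, equivalence of measures, fixed-domain asymptotics, local time, microergodicity.

## 1. Introduction

Thresholding a Gaussian field is a standard way to produce spatially coherent categories (Heagerty and Lele (1998); De Oliveira (2000)). In the mixture models of Petrone, Guindani, and Gelfand (2009) and Nguyen and Gelfand (2011), the categories are labels that say which of $k$ canonical curves an observed curve follows at each location. The latter authors cut a unit-variance field with covariance $\exp(-\phi|x|)$ at the normal quantiles. The decay parameter $\phi$ then governs how readily a curve changes cluster, and they propose to infer it from as little as one label function observed at many sites.

We ask how much one label function can reveal when all sites of a bounded domain are observed. The latent field would reveal $\phi$ in every dimension, through its quadratic variation. With three or more labels the thresholds are a known distance apart, so one might expect the labels to do the same. They do not.

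The following heuristic suggests the answer. Suppose that increments of the field over a distance $\epsilon$ have size $\epsilon^H$. At that scale the labels are informative only in the roughly $\epsilon^{-(d-H)}$ cells that meet a label boundary. A perturbation of the covariance of relative size $\epsilon^\gamma$ should therefore be detectable when $2\gamma\le d-H$. A change of amplitude is an exception, because rescaling a field about a threshold does not move the boundary.

Our main result, Proposition 7, proves this rule, including the case of equality. Below the threshold of detection the label laws are mutually absolutely continuous, and this half of the result holds for fields of any smoothness, without isotropy. For the exponential covariance, $\phi$ becomes identifiable from one realization exactly at $d=5$. For the covariance $\exp(-\phi|x|^{2H})$ with $H\ne1/2$, the condition is $d\ge5H$, so the transition also occurs for curves and images.

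The closest earlier work concerns the Gaussian field itself; see Skorokhod and Yadrenko (1973) and Stein (1999). For Matérn covariances, variance and range cannot be separated when $d\le3$ (Zhang (2004)). They can be separated when $d\ge5$ (Anderes (2010)) and when $d=4$ (Pillai (2026); see also Bolin and Kirchner (2023)). Castruccio (2026) unifies these results: for spectral densities with a power expansion, the field determines exactly the coefficients up to relative order $d/2$. Equivalence passes from fields to labels, so Zhang's theorem already covers a single threshold at zero when $d\le3$. Singularity does not pass to the labels, and we exhibit a whole range of models that have equivalent label laws although their latent laws are singular under every rescaling.

For thresholded data, Feuerverger, Hall, and Wood (1994) estimate $H$ from level crossings. Rosenbaum (2009) estimates volatility from rounded observations as the rounding step tends to zero, whereas our thresholds are fixed. Bevilacqua and Araya (2026) consider fixed-domain prediction in the spatial probit model. To our knowledge, the equivalence classes of label laws have not been determined before. We borrow from Anderes (2010) the strategy of cancelling leading terms to expose a later coefficient. His linear filters cannot be applied to labels, and we use multilinear functionals of local time instead.

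Section 2 sets out the model. Sections 3 and 4 treat equivalence and singularity. Section 5 gives the consequences for the decay parameter, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. The Labeling Model

Let $D\subset\mathbb R^d$ be nonempty, bounded, open and connected, and let $k\ge2$. Let $\eta$ be a centered stationary Gaussian field with covariance $\rho(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega$. We always assume that, for some $H>0$,

$$C^{-1}(1+|\omega|)^{-d-2H}\le f(\omega)\le C(1+|\omega|)^{-d-2H},\qquad\omega\in\mathbb R^d,\tag{2.1}$$

and we use the continuous version of $\eta$. Given thresholds $-\infty=c_0<c_1<\dots<c_k=\infty$, put $Q_c(y)=j$ for $y\in(c_{j-1},c_j]$. The label function is $Z=Q_c\circ\eta$. Its law on $\{1,\dots,k\}^D$, with the product $\sigma$-field, is denoted by $\mathbf q(\rho,c)$. We write $\equiv$ for mutual absolute continuity.

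For fixed $x$, the function $Z$ is almost surely constant near $x$. The labels on any countable dense subset of $D$ therefore carry all the information in $Z$. Fix such a subset, and let $\mathcal N$ be the event that $Z$ is not constant on it.

A *label statistic* is a quantity computed from $Z$ by measurable operations and limits in probability, using the same rule for all models under comparison. Under any mixture of these models it is almost surely equal to a measurable function of $Z$, as one sees by passing to subsequences.

In the model of Nguyen and Gelfand (2011), $\rho(x)=e^{-\phi|x|}$ and $c_j=\Phi^{-1}(j/k)$. Writing $\mathbf q_\phi$ for the resulting law, the model is

$$\mathbf p\sim DP(\alpha\mathbf q_\phi),\qquad L_1,\dots,L_n\mid\mathbf p\overset{i.i.d.}{\sim}\mathbf p,\qquad Y_i(x)=\theta^*_{L_i(x)}(x)+\text{noise},\tag{2.2}$$

where the canonical curves $\theta^*_j$ and the noise are independent of the labels.

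The complete classification concerns the following class. Call $\rho$ *regular with index* $H\in(0,1)$ if

(i) condition (2.1) holds;

(ii) $\rho$ is smooth away from the origin, and $\rho$ and all its derivatives are integrable on $\{|x|>1\}$;

(iii) as $x\to0$,

$$\rho(0)-\rho(x)\sim\sum_{\beta\ge2H}a_\beta|x|^\beta,\qquad a_{2H}>0.\tag{2.3}$$

Condition (iii) means that, for each $b\ge 2H$, only finitely many $a_\beta$ with $\beta<b$ are nonzero, and after these terms are subtracted, each derivative $\partial^\mu$ of the remainder is $O(|x|^{b-|\mu|})$. An exponent $\beta$ is *irregular* if it is not an even integer. The Matérn covariances with smoothness $\nu<1$ and the covariances $\exp(-\phi|x|^{2H})$, $0<H<1$, are regular.

## 3. Equivalence of Label Laws

The first result says that the positions of the thresholds do not affect the null sets.

**Proposition 1.** *Under (2.1), $\mathbf q(\rho,c)\equiv\mathbf q(\rho,c')$ for any two threshold vectors of the same length.*

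Level sets at different heights are a positive distance apart, so one smooth shift of the field can move each of them to a new height. The shift depends on the path, but countably many shifts suffice.

Two consequences are immediate. First, the amplitude of $\eta$ cannot be recovered, for any $k$. Second, every constant labeling has positive probability, since this is clear when the corresponding cell is very wide. Thus label laws can be mutually singular only on $\mathcal N$.

To change the shape of the spectrum, we use a bound that depends on the size of the observed region and not on its geometry.

**Lemma 2.** *Let $u_0,u_1$ be spectral densities with $u_0\ge a(1+|\omega|)^{-d-2H}$ and $|u_1-u_0|\le\epsilon\,\mathbb I(|\omega|\le2)$. Let $S$ be a union of $N$ unit lattice cubes. The laws on $S$ of the corresponding centered Gaussian fields are within total variation distance $C\epsilon\sqrt N$, where $C$ depends only on $a>0$, $d$ and $H$.*

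We apply the lemma to one octave of frequencies at a time, taking for $S$ the region where the lower frequencies leave the label undecided.

**Proposition 3.** *Let $f_0,f_1$ satisfy (2.1) with the same $H>0$. Suppose that, for some $\lambda>0$,*

$$\frac{f_1(\omega)}{f_0(\omega)}=\lambda+O(|\omega|^{-\gamma})\ \text{ as }|\omega|\to\infty,\qquad 2\gamma>d-\min(H,1).$$

*Then $\mathbf q(\rho_0,c)\equiv\mathbf q(\rho_1,c')$ for any two threshold vectors of the same length.*

## 4. Singularity and the Classification

In this section $\rho$ is regular. Dividing the field and the thresholds by a common constant does not change $Z$, so until Proposition 7 we normalize to $a_{2H}=1$. Fix a finite threshold $c_j$. Let $\ell$ be the local time measure of $\eta$ at $c_j$ on $D$, that is, the limit as $\sigma\to0$ of

$$\ell^\sigma(dx)=(2\sigma)^{-1}\mathbb I(|\eta(x)-c_j|<\sigma)\,dx.$$

Write $\ell(w)=\int w\,d\ell$. The approximation of local time by crossing counts is classical (see, e.g., Azaïs (1990)). We need the following form of it, together with positivity.

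**Lemma 4.** (a) *For $w\in C_c(D)$ and a unit vector $e$,*

$$\sqrt\pi\,\delta^{-H}\int w(x)\,\mathbb I\{Z(x)\le j<Z(x+\delta e)\}\,dx\to\ell(w)\quad\text{in }L^2\text{ as }\delta\to0.$$

*In particular, for given $H$, the measure $\ell$ is a label statistic.*

(b) *Almost surely, if $\eta$ takes the value $c_j$ in $D$, then $\ell\ne0$.*

We read the coefficients in (2.3) from the frequencies of small configurations of points in the level set. These frequencies are also affected by the slowly varying part of $\eta$, which is not observed. The next lemma separates the two effects.

Let $\Omega_n$ be the set of tuples $t=(t_1,\dots,t_n)$ of distinct nonzero points in the open unit ball. Let $\Omega$ be the disjoint union of the $\Omega_n$, $n\ge1$, with Lebesgue measure on each. For a function $v$ with $v(0)=0$, let $v[t]$ be the column vector $(v(t_i))_i$. If $v$ is even, put

$$K_v(t)=\big(v(t_i)+v(t_l)-v(t_i-t_l)\big)_{i,l}.$$

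Write $K_\beta$ when $v=|\cdot|^\beta$, and put $K=K_{2H}$. This is a covariance matrix of fractional Brownian motion and is positive definite.

**Lemma 5.** (a) *For $\beta\ge2H$ there is a constant $C$ such that $-CK\preceq K_\beta\preceq CK$ on all of $\Omega$. If $v$ is $|\cdot|^\beta$ or a nonconstant monomial, then $v[t]^TK(t)^{-1}v[t]$ is bounded on $\Omega$.*

(b) *If $\beta$ is irregular and $2H<\beta<2H+d$, then $\operatorname{tr}(K^{-1}K_\beta)$ is unbounded on $\Omega$.*

We now construct the statistic. Fix an irregular exponent $\beta^*=2H+\gamma$ with $0<\gamma\le(d-H)/2$. Regard $H$ and the irregular coefficients below $\beta^*$ as known, and set

$$v_\epsilon(x)=\sum_{\beta<\beta^*,\ \beta\text{ irregular}}a_\beta\epsilon^{\beta-2H}|x|^\beta,\qquad\Sigma_\epsilon=K_{v_\epsilon},\qquad\Gamma_\epsilon=X_\epsilon^T\Sigma_\epsilon^{-1}X_\epsilon.\tag{4.1}$$

The columns of $X_\epsilon(t)$ are $v_\epsilon[t]$ and the vectors $(t_i^\mu)_i$ for multi-indices with $1\le|\mu|\le d$. The size of $\Gamma_\epsilon$ does not depend on $n$. Put $\zeta=\min(H,1-H)$ and $J=\lceil d/\zeta\rceil$.

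Expand $\Sigma_\epsilon^{-1}$ in a Neumann series about $K^{-1}$. By Lemma 5(a), each entry of $\Gamma_\epsilon$ is, up to a uniform error $O(\epsilon^\gamma)$, a finite sum of nonnegative powers of $\epsilon$ times bounded continuous functions on $\Omega$. These functions are constant multiples of products

$$v[t]^TK^{-1}K_{\beta_1}K^{-1}\cdots K_{\beta_l}K^{-1}v'[t],\qquad l\ge0.$$

Every monomial of degree at most $J$ in the entries of $\Gamma_\epsilon$ therefore has such an expansion with bounded continuous coefficients. Let $\mathcal E$ be the finite-dimensional space spanned by all these coefficients and the constant $1$.

By Lemma 5(b), the function $T=\operatorname{tr}(K^{-1}K_{\beta^*})$ is not in $\mathcal E$. Hence there is a continuous, compactly supported $g$ on $\Omega$ such that

$$\int g\psi=0\quad(\psi\in\mathcal E),\qquad\int gT=-2.\tag{4.2}$$

Its support meets only finitely many $\Omega_n$. With $g_\epsilon=g\det(2\pi\Sigma_\epsilon)^{1/2}$ and $w\in C_c(D)$, define for small $\epsilon$

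$$S_\epsilon=\epsilon^{-\gamma}\sum_n\epsilon^{n(H-d)}\int w(x)\,g_\epsilon\Big(\frac{x_1-x}{\epsilon},\dots,\frac{x_n-x}{\epsilon}\Big)\,\ell(dx)\,\ell(dx_1)\cdots\ell(dx_n).\tag{4.3}$$

This label statistic does not use the thresholds, the variance, the even coefficients, or any $a_\beta$ with $\beta\ge\beta^*$.

**Proposition 6.** *As $\epsilon\to0$, $S_\epsilon\to a_{\beta^*}\ell(w)$ weakly in $L^2$. If $2\gamma<d-H$, the convergence holds in $L^2$ norm.*

Weak convergence is enough to separate two laws, and so the boundary case is included in the main result.

**Proposition 7.** *Let $\rho_0,\rho_1$ be regular, with indices $H_0,H_1$ and coefficients $a^0_\beta,a^1_\beta$. Let $c,c'$ be threshold vectors of the same length. Suppose that $H_0=H_1=H$ and*

$$\frac{a^0_\beta}{a^0_{2H}}=\frac{a^1_\beta}{a^1_{2H}}\qquad\text{for every irregular }\beta\le2H+\frac{d-H}{2}.\tag{4.4}$$

*Then $\mathbf q(\rho_0,c)\equiv\mathbf q(\rho_1,c')$. In every other case, the restrictions of these laws to $\mathcal N$ are mutually singular.*

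## 5. Identifiability of the Decay Parameter

For the Matérn covariance with smoothness $\nu<1$ and inverse range $\phi$, we have $H=\nu$. The second irregular exponent is $2\nu+2$, with normalized coefficient $\phi^2/\{4(1+\nu)\}$. For $\exp(-\phi|x|^{2H})$ with $H\ne1/2$, the second irregular exponent is $4H$, with normalized coefficient $-\phi/2$. Proposition 7 gives the last column of Table 1. The middle column follows from Theorem 1 of Castruccio (2026).

Table 1. Necessary and sufficient conditions for distinct values of $\phi$ to give singular laws.

| Covariance | Gaussian field, variance unknown | Labels on $\mathcal N$, any $k\ge2$, variance known or unknown |
|---|---|---|
| Matérn, $0<\nu<1$ (includes $e^{-\phi\lvert x\rvert}$) | $d\ge4$ | $d\ge5$ |
| $\exp(-\phi\lvert x\rvert^{2H})$, $0<H<1$, $H\ne1/2$ | $d\ge4H$ | $d\ge5H$ |

For example, take the second family in the plane with $2/5<H<1/2$. The field determines both its variance and $\phi$, while its labels determine neither. Proposition 3 also shows that, for $d\le4$, Matérn label laws with different $\phi$ are equivalent for every fixed $\nu>0$.

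We return to model (2.2), with $n$ and $k$ fixed. Let $\phi$ have a proper prior $\Pi$ on $(0,\infty)$. The remaining parameters are either fixed or a priori independent of $\phi$.

**Proposition 8.** (a) *Let $d\le4$. The laws of $(L_1,\dots,L_n)$ for different $\phi$ are equivalent. No sequence of estimators based on the labels or the curves, at any sites in $D$, is consistent at two values of $\phi$. Along any sequence of sites, the posterior of $\phi$ given the first $m$ sites converges weakly, almost surely, to a random measure equivalent to $\Pi$.*

(b) *Let $d\ge5$. Compute (4.3) from one label function, with $H=1/2$, $\beta^*=3$ and $v_\epsilon(x)=|x|$. For every $\phi$,*

$$6S_\epsilon/\ell(w)\to\phi^2\quad\text{in probability on }\{\ell(w)>0\}.$$

*Along a dense sequence of sites, for $\Pi$-almost every $\phi$, the posterior given the labels converges weakly to $\delta_\phi$, almost surely on the event that some $L_i$ is nonconstant.*

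Proposition 9 of Nguyen and Gelfand (2011) states the rate $\sqrt{m/r_m}$ for a pairwise likelihood estimator of $\phi$, where $r_m$ counts the pairs of sites within a fixed distance. On a bounded domain $r_m$ has order $m^2$, so that statement needs a hypothesis excluding such designs. Constant labelings already show this. Part (a) shows that, for $d\le4$, neither discarding those labelings nor changing the estimator restores consistency, since equivalent laws remain equivalent after conditioning on an event of positive probability.

## 6. Conclusions

For regular covariances, passing from a Gaussian field to its labels has exactly two effects on fixed-domain identifiability. The amplitude is lost, and the ambient dimension $d$ is replaced by the boundary dimension $d-H$. In applications of the Dirichlet labeling process to curves and images, the prior on $\phi$ therefore keeps its influence however finely a fixed collection of curves is sampled.

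Two matters remain open. We have not proved a converse to Proposition 3 for $H\ge1$. Also, $S_\epsilon$ was built to establish identifiability. Its weight $g$ is not explicit, and we make no claim about its efficiency.

## Appendix

Constants $C$ may change from line to line. We use three standard facts.

**(F1)** For $h\in C_c^\infty(\mathbb R^d)$, put $\|h\|_f^2=(2\pi)^{-2d}\int|\hat h|^2/f$, which is finite under (2.1). Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\sum_iz_ih(x_i)\Big|^2\le\|h\|_f^2\operatorname{Var}\Big(\sum_iz_i\eta(x_i)\Big).\tag{A.1}$$

By the Cameron–Martin theorem (Janson (1997)), $\eta$ and $\eta+h$ have equivalent laws on $D$. Using a cutoff and Fubini's theorem, the same holds when $h$ is an independent random field with smooth paths on $\mathbb R^d$.

**(F2)** Fix a radial $\chi\in C_c^\infty$ that equals $1$ on $\{|x|\le2\}$. For $\beta>0$ we have $-\chi(x)|x|^\beta=\int e^{i\omega\cdot x}F_\beta(\omega)\,d\omega$, where $F_\beta$ is bounded and, for every $N$, as $|\omega|\to\infty$,

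$$F_\beta(\omega)=\kappa_\beta|\omega|^{-d-\beta}+O(|\omega|^{-N}),\qquad\kappa_\beta=-\frac{2^\beta\,\Gamma((d+\beta)/2)}{\pi^{d/2}\,\Gamma(-\beta/2)}.$$

This follows from the Fourier transform of $|x|^\beta$ (Gel'fand and Shilov (1964)), because all high derivatives of $(1-\chi)|x|^\beta$ are integrable. The constant $\kappa_\beta$ is nonzero exactly when $\beta$ is irregular.

**(F3)** Consider a centered Gaussian field on the unit cube with variance at most $s^2$ and increment variance at most $s^2|t-t'|^\theta$, where $\theta>0$. Its supremum norm exceeds $s(C_{d,\theta}+y)$ with probability at most $2e^{-y^2/2}$. This combines the inequalities of Dudley and Borell (Adler and Taylor (2007)).

**Proof of Proposition 1.** For small $b>0$, choose an increasing homeomorphism $\Theta$ of $\mathbb R$ such that $\Theta(y)=y+c_i'-c_i$ whenever $|y-c_i|\le2b$, for $1\le i<k$. Then $Q_{c'}\circ\Theta=Q_c$.

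For each integer $n\ge1$, take a smooth nonnegative partition of unity $(\chi_{n,z})_{z\in\mathbb Z^d}$, with $\chi_{n,z}$ supported within distance $C/n$ of $z/n$. Let $\mathcal H$ be the countable set of finite sums $\sum_zs_z\chi_{n,z}$, with $n$ arbitrary, whose coefficients are rational or equal to some $c_i'-c_i$.

Fix a continuous function $y$ on $\mathbb R^d$. If $|y(z/n)-c_i|\le2b$ for some $i$, set $s_z=c_i'-c_i$. Otherwise let $s_z$ be a rational number within $1/n$ of $\Theta(y(z/n))-y(z/n)$. Summing over those $z$ for which the support of $\chi_{n,z}$ meets $D$ gives some $h\in\mathcal H$.

By uniform continuity, two things hold on $D$ when $n$ is large. Where $|y-c_i|\le b$ for some $i$, we have $y+h=\Theta(y)$ exactly. Elsewhere $|y+h-\Theta(y)|<b$, while $\Theta(y)$ is farther than $b$ from every $c_i'$. Hence $Q_{c'}(y+h)=Q_c(y)$ throughout $D$.

For any event $A$, it follows that

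$$P\{Q_c(\eta)\in A\}\le\sum_{h\in\mathcal H}P\{Q_{c'}(\eta+h)\in A\}.$$

If $A$ is null for $\mathbf q(\rho,c')$, every term on the right vanishes by (F1). Exchanging $c$ and $c'$ completes the proof.

**Proof of Lemma 2.** It suffices to prove the bound uniformly over finite subsets of $S$. Let $V$ be a Gaussian field with spectral density $\mathbb I(|\omega|\le2)$. Let $\Sigma_0,\Sigma_1,\Sigma_V$ be the three covariance matrices on such a subset, and put

$$A=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2},\qquad B=\Sigma_0^{-1/2}\Sigma_V\Sigma_0^{-1/2}.$$

The spectral inequalities give $-\epsilon B\preceq A\preceq\epsilon B$ and $\|B\|\le C$. Since $\operatorname{tr}\{(\epsilon B-A)(\epsilon B+A)\}\ge0$, we obtain $\operatorname{tr}A^2\le\epsilon^2\operatorname{tr}B^2\le C\epsilon^2\operatorname{tr}B$.

Choose a smooth $\chi_S$ that equals $1$ on $S$, has support of volume at most $CN$, and has derivatives bounded independently of $S$. Let $\mathbf V$ be the vector of values of $V$ on the subset. By (A.1) and Plancherel's theorem,

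$$\operatorname{tr}B=\mathbb E\,\mathbf V^T\Sigma_0^{-1}\mathbf V\le\mathbb E\|\chi_SV\|_{u_0}^2\le C\sum_{|\mu|\le\lceil H+d/2\rceil}\int\mathbb E|\partial^\mu(\chi_SV)|^2\le CN.$$

If $\operatorname{tr}A^2\le1/4$, the Kullback–Leibler divergence $\frac12\{\operatorname{tr}A-\log\det(I+A)\}$ is at most $\operatorname{tr}A^2$, and Pinsker's inequality gives the result. Otherwise $C\epsilon^2N\ge1/4$ and the result is trivial.

**Proof of Proposition 3.** By rescaling and Proposition 1, we may take $\lambda=1$ and $c=c'$. Write $\mathbf q_0,\mathbf q_1$ for the two label laws. For $R\ge2$ put

$$f^R=f_1\mathbb I(|\omega|\le R)+f_0\mathbb I(|\omega|>R),$$

and let $\mathbf q^R$ be the corresponding label law. Both $f^R$ and $f_0$ are obtained from $\min(f^R,f_0)$, which satisfies (2.1), by adding a compactly supported spectral density. This amounts to adding an independent smooth field. Hence $\mathbf q^R\equiv\mathbf q_0$ by (F1).

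We now compare $\mathbf q^R$ with $\mathbf q^{2R}$. Let $s=d+2H$, and choose $a>0$ with $f_1\ge a(1+|\omega|)^{-s}$. Define

$$f_G=\{f_1-a(2R)^{-s}\}\mathbb I(|\omega|\le R)\ge0,\qquad u_0=f^R-f_G,\qquad u_1=f^{2R}-f_G.$$

Let $G,U_0,U_1$ be independent Gaussian fields with these spectral densities. The rescaled fields $R^HU_i(\cdot/R)$ have spectral densities comparable to $(1+|\omega|)^{-s}$, uniformly in $R$. These two densities differ by at most $CR^{-\gamma}\mathbb I(|\omega|\le2)$.

Let $H'=\min(H,1)$. Choose $\theta\in(0,H')$ with $2\gamma>d-H'+\theta$, and put $b=R^{-H'+\theta}$. Cover $D$ by $O(R^d)$ lattice cubes of side $1/R$. We have

$$\mathbb E|G(t/R)-G(t'/R)|^2\le\frac{|t-t'|^2}{R^2}\int_{|\omega|\le R}|\omega|^2f_1\le C|t-t'|^2R^{-2H'}\log R.$$

By (F3) and a union bound, the following event has probability $1-O(R^{-1})$: on every cube, the oscillation of $G$ and the suprema of $|U_0|$ and $|U_1|$ are all at most $b$.

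Let $S$ be the union of the cubes at whose center $G$ is within $3b$ of a threshold, and let $N$ be their number. For large $R$ the variance of $G$ is bounded below, so $\mathbb EN\le CR^db$. Define $Z_i^*$ to be $Q_c(G+U_i)$ on $S$ and $Q_c(G)$ off $S$. On the event above, $Z_i^*=Q_c(G+U_i)$ on all of $D$.

Given $G$, the set $S$ is fixed, and $Z_0^*,Z_1^*$ are the same function of $U_0|_S$ and $U_1|_S$, respectively. Lemma 2 yields

$$\|\mathbf q^{2R}-\mathbf q^R\|_{TV}\le CR^{-\gamma}\,\mathbb E\sqrt N+CR^{-1}\le CR^{-\gamma+(d-H'+\theta)/2}+CR^{-1}.$$

This is summable along $R=2^l$, so these laws converge in total variation. The limit is absolutely continuous with respect to $\mathbf q_0$. It equals $\mathbf q_1$, because the covariances converge to $\rho_1$ and thresholds have probability zero at each site. Thus $\mathbf q_1\ll\mathbf q_0$, and the reverse relation follows by symmetry.

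**Moments of local time.** From now on $H<1$, and we abbreviate the level $c_j$ to $c$. The following argument is the local nondeterminism method of Berman (1973) and Pitt (1978). A bump function of height $1$ and radius $r\le C$ has $\|h\|_f^2\le Cr^{-2H}$. Hence, by (A.1), for distinct points in a bounded set,

$$\operatorname{Var}\{\eta(x_l)\mid\eta(x_1),\dots,\eta(x_{l-1})\}\ge C^{-1}\min_{i<l}|x_l-x_i|^{2H}.$$

The joint density of $\eta(x_1),\dots,\eta(x_n)$ therefore satisfies

$$p_{x_1,\dots,x_n}(\cdot)\le C^n\prod_{l=2}^n\Big(\min_{i<l}|x_l-x_i|\Big)^{-H}.\tag{A.2}$$

The right side is integrable over $D^n$. For $F\in C_c(D^n)$, dominated convergence in the mixed second moments shows that $\int F\,d(\ell^\sigma)^{\otimes n}$ is Cauchy in $L^2$. Along a subsequence, $\ell^\sigma$ converges vaguely to a random measure $\ell$, almost surely. The $L^2$ limit is thus $\int F\,d\ell^{\otimes n}$, and

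$$\mathbb E\int F\,d\ell^{\otimes n}=\int F(x_1,\dots,x_n)\,p_{x_1,\dots,x_n}(c,\dots,c)\,dx_1\cdots dx_n.\tag{A.3}$$

If the law is tilted by a Cameron–Martin density so that $\eta$ has mean $h$, the same formula holds with arguments $c-h(x_i)$.

**Proof of Lemma 4.** (a) Put $U_x=\delta^{-H}\{\eta(x+\delta e)-\eta(x)\}$ and

$$\Psi(y,u)=\sqrt\pi\,\mathbb I(-u<y\le0)-\mathbb I(|y|<1/2),\qquad\Delta_x=\delta^{-H}\Psi\big(\delta^{-H}(\eta(x)-c),U_x\big).$$

The crossing integral in the statement, minus $\ell^\sigma(w)$ with $\sigma=\delta^H/2$, equals $\int w(x)\Delta_x\,dx$. Let $p_\delta$ be the density of $(\eta(x),\eta(x'),U_x,U_{x'})$. Then

$$\mathbb E\Delta_x\Delta_{x'}=\int\Psi(y,u)\Psi(y',u')\,p_\delta(c+\delta^Hy,c+\delta^Hy',u,u')\,dy\,dy'\,du\,du'.$$

For $|x-x'|\ge3\delta$, this Gaussian vector has a bounded covariance matrix whose determinant is at least $C^{-1}|x-x'|^{2H}$, by the conditional variance bound above. Hence

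$$p_\delta\le C|x-x'|^{-H}e^{-(u^2+u'^2)/C}.$$

Also, $\Psi$ is bounded and vanishes for $|y|>1+|u|$.

For fixed $x\ne x'$, regularity of $\rho$ shows that $U_x,U_{x'}$ become independent $N(0,2)$ variables, independent of $(\eta(x),\eta(x'))$. For $U\sim N(0,2)$ we have $\int\mathbb E\Psi(y,U)\,dy=\sqrt\pi\,\mathbb EU^+-1=0$. By dominated convergence, the pairs with $|x-x'|\ge3\delta$ contribute $o(1)$ to $\mathbb E(\int w\Delta)^2$. The same change of variables at one point gives $\mathbb E\Delta_x^2=O(\delta^{-H})$, so the other pairs contribute $O(\delta^{d-H})$.

This proves the convergence. The crossing integrals are $L^2$ limits of Riemann sums of labels, and countably many $w$ determine $\ell$. Thus $\ell$ is a label statistic.

(b) Write $\eta=\sum_{l\ge0}\eta_l$ as a sum of independent fields, where $\eta_0$ carries the frequencies $|\omega|\le1$ and $\eta_l$ those with $2^{l-1}<|\omega|\le2^l$. Let $\eta_{\le n}$ be the partial sum and $\mathcal F_n=\sigma(\eta_0,\dots,\eta_n)$. Let $I_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$, and put

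$$\xi_l(x)=2^{lH}\sup_{I_l(x)}\big(|\eta_l|+2^{-l}|\nabla\eta_l|\big).$$

These variables are independent in $l$. By rescaling and (F3), $\mathbb Ee^{\xi_l(x)}\le C$ uniformly. The sum $\sum_{l\le N}\xi_l(x)$ depends on $x$ only through $I_N(x)$. So the probability that it exceeds $MN$ for some $x\in D$ is at most $2^{Nd}C^{N+2}e^{-MN}$. For a large constant $M$, the Borel–Cantelli lemma gives, almost surely,

$$\sup_{x\in D}\sum_{l\le N}\xi_l(x)\le MN\quad\text{for all large }N.\tag{A.4}$$

In particular, the series for $\eta$ converges uniformly on $D$. Using gradients for $l\le n$ and values for $l>n$, we obtain

$$W_n(x):=2^{nH}\sup_{y\in I_n(x)}|\eta_{\le n}(y)-\eta(x)|\le\sqrt d\sum_{l\ge0}2^{-\zeta|l-n|}\xi_l(x).$$

Summing and applying (A.4) gives $\sum_{n\le N}W_n(x)\le M'N$ for all $x\in D$ and all large $N$, with $M'$ deterministic. Thus every $x$ has $W_n(x)\le2M'$ for infinitely many $n$.

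Let $E_n\in\mathcal F_n$ be the event that $|\eta_{\le n}-c|\le2M'2^{-nH}$ on some dyadic cube $I\subset D$ of side $2^{-n}$. We have shown that $E_n$ occurs infinitely often whenever $\eta$ takes the value $c$ in $D$.

On $E_n$, take the first such cube, and let $w_I$ be a fixed nonnegative bump rescaled to its interior. The field $\eta'=\eta-\eta_{\le n}$ is independent of $\mathcal F_n$. By (2.1) and scaling, for $x,y\in I$ the variances of $\eta'(x)$ and $\eta'(x)+\eta'(y)$ are comparable to $2^{-2nH}$, and that of $\eta'(x)-\eta'(y)$ is at least $C^{-1}|x-y|^{2H}$. Given $\mathcal F_n$, the density of $\eta(x)$ at $c$ is therefore at least $C^{-1}2^{nH}$. The density of $(\eta(x),\eta(y))$ is at most $C2^{nH}|x-y|^{-H}$. Passing to the limit from $\ell^\sigma$ gives

$$\mathbb E\{\ell(w_I)\mid\mathcal F_n\}\ge C^{-1}2^{-n(d-H)},\qquad\mathbb E\{\ell(w_I)^2\mid\mathcal F_n\}\le C2^{-2n(d-H)}.$$

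By the Cauchy–Schwarz inequality, $P(\ell\ne0\mid\mathcal F_n)\ge C^{-1}$ on $E_n$. These conditional probabilities converge almost surely to $\mathbb I(\ell\ne0)$, which proves (b).

**Proof of Lemma 5.** For $z\in\mathbb R^n$ put $P_z(\omega)=\sum_lz_l(e^{i\omega\cdot t_l}-1)$. By (F2) and the spectral representation of fractional Brownian motion,

$$z^TK_\beta z=\int|P_z|^2F_\beta,\qquad z^TKz=\kappa_{2H}\int|P_z|^2|\omega|^{-d-2H}.\tag{A.5}$$

(a) The first claim follows from $|F_\beta|\le C(1+|\omega|)^{-d-\beta}\le C|\omega|^{-d-2H}$. For the second, write $\chi v=\int e^{i\omega\cdot x}F(\omega)\,d\omega$. Then $z^Tv[t]=\int P_zF$, and the Cauchy–Schwarz inequality gives

$$v[t]^TK^{-1}v[t]\le C\int|F|^2|\omega|^{d+2H}.\tag{A.6}$$

This is finite when $v$ is smooth with $v(0)=0$, and also when $v=|\cdot|^\beta$ with $\beta>H$.

(b) For a large constant $M$, write $\operatorname{sign}(\kappa_\beta)F_\beta=F^+-F^-$, where

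$$F^-=M\,\mathbb I(|\omega|\le M),\qquad F^+\ge C^{-1}(1+|\omega|)^{-d-\beta}.$$

Let $K^\pm$ be the matrices defined from $F^\pm$ as in (A.5). Apply (A.6) to $\cos(\omega\cdot x)-1$ and $\sin(\omega\cdot x)$, and integrate over $|\omega|\le M$. This shows that $\operatorname{tr}(K^{-1}K^-)$ is bounded on $\Omega$.

Now let $t$ list the nonzero points of $\delta\mathbb Z^d$ in the open unit ball. Then $P_z$ has period $2\pi/\delta$ in each coordinate. On $[-\pi/\delta,\pi/\delta]^d$, the periodization of $|F_{2H}|$ is at most

$$C(1+|\omega|)^{-d-2H}\le C\delta^{-(\beta-2H)}F^+(\omega).$$

The first identity in (A.5), with exponent $2H$, gives $K\preceq C\delta^{-(\beta-2H)}K^+$. The number of points has order $\delta^{-d}$. Hence $\operatorname{tr}(K^{-1}K^+)\ge C^{-1}\delta^{\beta-2H-d}\to\infty$ as $\delta\to0$.

**Proof of Proposition 6.** Write $a^*=a_{\beta^*}$. All estimates are uniform over configurations in the compact support of $g$, where $K$ and $K^{-1}$ are bounded.

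*Step 1: Cancellation.* Let $V_\epsilon(x)=\epsilon^{-2H}\{\rho(0)-\rho(\epsilon x)\}$. Subtract from it the terms $a_\beta\epsilon^{\beta-2H}|x|^\beta$ with even $\beta<\beta^*$, and call the result $\bar v$. By (2.3), uniformly for $|x|\le2$,

$$\bar v(x)=v_\epsilon(x)+a^*\epsilon^\gamma|x|^{\beta^*}+o(\epsilon^\gamma).$$

Define $\bar\Sigma,\bar X,\bar\Gamma$ as in (4.1), with $\bar v$ in place of $v_\epsilon$. Then

$$\bar\Gamma=\Gamma_\epsilon+O(\epsilon^\gamma),\qquad\Big(\frac{\det\Sigma_\epsilon}{\det\bar\Sigma}\Big)^{1/2}=1-\tfrac12a^*\epsilon^\gamma T+o(\epsilon^\gamma).$$

For a monomial $P$ of degree at most $J$, put $\mathcal M(P)=\int g_\epsilon\det(2\pi\bar\Sigma)^{-1/2}P(\bar\Gamma)\,dt$. By (4.2) and the definition of $\mathcal E$,

$$\mathcal M(1)=(a^*+o(1))\epsilon^\gamma,\qquad\mathcal M(P)=O(\epsilon^\gamma).\tag{A.7}$$

The subtracted even terms have degree at most $d$, because $\beta^*<(d+3)/2$. For each of them, the entries of $K_\beta$ are fixed linear combinations of $t_i^\mu t_l^{\mu'}$ with $1\le|\mu|,|\mu'|\le d$. Consequently,

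$$V_\epsilon[t]=\bar Xb_0,\qquad K_{V_\epsilon}=\bar\Sigma+\bar XB_0\bar X^T,\tag{A.8}$$

where $b_0=O(1)$ and $B_0=O(\epsilon^{2-2H})$ do not depend on the configuration or its size.

*Step 2: A density expansion.* Suppose that a Gaussian vector has

$$\text{mean }Xb+O(\delta^d),\qquad\text{covariance }\Sigma+XBX^T+O(\delta^d),\qquad b,B=O(\delta^\zeta),\tag{A.9}$$

where $X,\Sigma,\Sigma^{-1}$ are bounded and $\delta$ is small. Put $\Gamma=X^T\Sigma^{-1}X$. Its density at zero is

$$\det(2\pi\Sigma)^{-1/2}\det(I+B\Gamma)^{-1/2}\exp\{-\tfrac12b^T\Gamma(I+B\Gamma)^{-1}b\}+O(\delta^d).$$

Taylor expansion in $(b,B)$ to order $J$ turns this into

$$\det(2\pi\Sigma)^{-1/2}\Big\{1+\sum_P\lambda_PP(\Gamma)\Big\}+O(\delta^d).\tag{A.10}$$

Here $P$ runs over the nonconstant monomials of degree at most $J$, and $\lambda_P=O(\delta^\zeta)$ depends only on $(b,B)$.

*Step 3: First moments.* Let $\Lambda=\int\psi\eta$ with $\psi\in C_c^\infty(\mathbb R^d)$. Let $\mathbb E^h$ denote expectation after tilting by $e^\Lambda/\mathbb Ee^\Lambda$. This gives $\eta$ the smooth mean $h=\rho*\psi$. Put

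$$U=\big(\epsilon^{-H}\{\eta(x+\epsilon t_i)-\eta(x)\}\big)_i.$$

By (A.3) and a change of variables,

$$\mathbb E^hS_\epsilon=\epsilon^{-\gamma}\int w(x)\,p_x(c-h(x))\int_\Omega g_\epsilon(t)\,p^h_{U\mid\eta(x)=c}(0)\,dt\,dx.$$

Given $\eta(x)=c$, the vector $U$ has covariance $K_{V_\epsilon}-\epsilon^{2H}V_\epsilon[t]V_\epsilon[t]^T/\rho(0)$, and its mean has entries

$$\epsilon^{-H}\{h(x+\epsilon t_i)-h(x)\}-\epsilon^HV_\epsilon(t_i)\frac{c-h(x)}{\rho(0)}.$$

Expand $h$ to order $d$ and use (A.8). This gives (A.9) with $\delta=\epsilon$, $X=\bar X$, $\Sigma=\bar\Sigma$, and $(b,B)$ independent of $t$. By (A.10) and (A.7), the inner integral is $(a^*+o(1))\epsilon^\gamma$, uniformly in $x$. Hence

$$\mathbb E^hS_\epsilon\to a^*\,\mathbb E^h\ell(w).\tag{A.11}$$

*Step 4: Second moments.* Apply (A.3) to $S_\epsilon^2$, under the original law. Call the two base points $x,y$, and the two configurations $t\in\Omega_n$ and $t'\in\Omega_{n'}$. Put $r=|x-y|$, and fix a large constant $M$.

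If $r\le M\epsilon$, all the points lie within $O(\epsilon)$ of $x$. Integrating (A.2) successively over the $n+n'+1$ points other than $x$ gives $O(\epsilon^{(n+n'+1)(d-H)})$. This region thus contributes $O(\epsilon^{d-H-2\gamma})$ to $\mathbb ES_\epsilon^2$.

The remaining region contributes

$$\epsilon^{-2\gamma}\iint_{r>M\epsilon}w(x)w(y)\,p_{x,y}(c,c)\,\mathcal I(x,y)\,dx\,dy,\tag{A.12}$$

where

$$\mathcal I(x,y)=\iint g_\epsilon(t)g_\epsilon(t')\,p_{U,U'\mid\eta(x)=\eta(y)=c}(0,0)\,dt\,dt'$$

and $U'$ is the increment vector at $y$ with configuration $t'$.

Put $\delta=\epsilon/r<1/M$, so that $\epsilon\le C\delta$. Regularity gives $|\partial^\mu\rho(z)|\le C|z|^{2H-|\mu|}$ for $|\mu|\ge1$ and bounded $z\ne0$. Taylor expansion about $x-y$ yields the second and third of the following identities:

$$\begin{aligned}
r^{-H}\operatorname{Cov}(U_i,\eta(x))&=-\delta^HV_\epsilon(t_i),\\
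r^{-H}\operatorname{Cov}(U_i,\eta(y))&=\sum_{1\le|\mu|\le d}O(\delta^{|\mu|-H})\,t_i^\mu+O(\delta^{d+1-H}),\\
\operatorname{Cov}(U_i,U_l')&=\sum_{\substack{|\mu|,|\mu'|\ge1\\|\mu|+|\mu'|\le d+1}}O(\delta^{|\mu|+|\mu'|-2H})\,t_i^\mu(t_l')^{\mu'}+O(\delta^{d+2-2H}).
\end{aligned}$$

The coefficients inside the sums depend only on $x,y,\epsilon$. The first two identities also hold for $U'$, with $x$ and $y$ exchanged.

Conditioning on $\eta(x)=\eta(y)=c$ means conditioning the vector

$$W=\big(\eta(x),\ r^{-H}\{\eta(y)-\eta(x)\}\big)$$

to equal $(c,0)$. The covariance matrix of $W$ is bounded, and so is its inverse, by the conditional variance bound. Take the block diagonal matrices $X=\bar X(t)\oplus\bar X(t')$ and $\Sigma=\bar\Sigma(t)\oplus\bar\Sigma(t')$. The three identities and (A.8) give

$$\operatorname{Cov}((U,U'),W)=XA+O(\delta^d),\qquad\operatorname{Var}(U,U')=\Sigma+XB_1X^T+O(\delta^d),$$

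with $A,B_1=O(\delta^\zeta)$ independent of $(t,t')$. By Gaussian regression, the conditional law of $(U,U')$ has the form (A.9), with $(b,B)$ independent of $(t,t')$.

Now $\Gamma=\bar\Gamma(t)\oplus\bar\Gamma(t')$. Each nonzero monomial in (A.10) is therefore a product of a monomial in $\bar\Gamma(t)$ and one in $\bar\Gamma(t')$. Applying (A.7) to both factors gives

$$\mathcal I(x,y)=\epsilon^{2\gamma}\{(a^*)^2+o(1)+O(\delta^\zeta)\}+O(\delta^d).$$

Insert this in (A.12), and use $p_{x,y}\le Cr^{-H}$. The term $O(\delta^\zeta)$ contributes $o(1)$, by dominated convergence. The last term contributes at most

$$C\epsilon^{d-2\gamma}\int_{M\epsilon}^\infty r^{-H-1}\,dr=O(\epsilon^{d-H-2\gamma}).$$

Altogether,

$$\mathbb ES_\epsilon^2=(a^*)^2\,\mathbb E\ell(w)^2+o(1)+O(\epsilon^{d-H-2\gamma}).\tag{A.13}$$

*Step 5: Conclusion.* Since $2\gamma\le d-H$, the variables $S_\epsilon$ are bounded in $L^2$. The variables $\Lambda$ are dense in the Gaussian space of $\eta$, so their exponentials span a dense subspace of $L^2(\sigma(\eta))$ (Janson (1997)). Thus (A.11) gives weak convergence. If $2\gamma<d-H$, then (A.13) also gives convergence of the norms, and hence convergence in norm.

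**Proof of Proposition 7.** Normalize both fields to have leading coefficient $1$, and write $\mathbf q_0,\mathbf q_1$ for the label laws.

For regular $\rho$ and an integer $N<b$, the function $\rho+\sum_{\beta<b}a_\beta\chi|x|^\beta$ is $C^N$ with integrable derivatives. By (F2),

$$f(\omega)=\sum_{\beta<b}a_\beta\kappa_\beta|\omega|^{-d-\beta}+O(|\omega|^{-N}).$$

Even exponents contribute nothing, and the exponents have no finite accumulation point. Taking $N$ large, we see that (4.4) implies $f_1/f_0=1+O(|\omega|^{-\gamma})$ for some $\gamma>(d-H)/2$. Proposition 3 gives equivalence.

In the other cases, fix a threshold index $j$ and a nonnegative $w\in C_c(D)$. Let $\ell_j$ be the local time at the $j$th threshold of the model in force. We construct a sequence of label statistics that tends to $0$ in probability under model 0, and to a nonzero constant multiple of $\ell_j(w)$ under model 1.

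If the indices differ, number the models so that $H_1<H_0$. The crossing integrals of Lemma 4(a), normalized with $H=H_1$, have the required limits.

If the indices agree, let $\beta^*$ be the smallest irregular exponent at which (4.4) fails. Then $S_\epsilon$ is the same label statistic for both models. By Proposition 6, $S_\epsilon-a^0_{\beta^*}\ell_j(w)$ has weak limits $0$ and $(a^1_{\beta^*}-a^0_{\beta^*})\ell_j(w)$, respectively. Apply Mazur's lemma in $L^2(\mathbf q_0)\oplus L^2(\mathbf q_1)$. It gives a single sequence of convex combinations that converges in norm to these limits under both models.

In either case, pass to a subsequence that converges almost surely under both models. Let $A_{j,w}$ be the event that its limit is zero. Then $\mathbf q_0(A_{j,w})=1$, and under model 1 we have $\ell_j(w)=0$ almost surely on $A_{j,w}$.

Let $A$ be the intersection of these events over all $j$ and over a countable family of $w$ whose positivity sets cover $D$. Then $\mathbf q_0(A)=1$, and under model 1 every $\ell_j$ vanishes almost surely on $A$. On $\mathcal N$, connectedness of $D$ forces $\eta$ to take a threshold value, so some $\ell_j$ is nonzero by Lemma 4(b). Hence $\mathbf q_1(A\cap\mathcal N)=0$.

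**Proof of Proposition 8.** (a) By the urn representation (Blackwell and MacQueen (1973)), $(L_1,\dots,L_n)$ is generated by drawing a partition of $\{1,\dots,n\}$, with a law free of $\phi$, and assigning independent draws from $\mathbf q_\phi$ to its blocks. The laws $\mathbf q_\phi$ are equivalent by Proposition 7. Equivalence is preserved by finite products, by mixing with common weights, and by applying a common Markov kernel. It therefore holds for the labels, and for the joint law of the curves over any countable collection of designs.

If an estimator were consistent at two values of $\phi$, a subsequence would converge almost surely to different constants under two equivalent laws. This is impossible.

The data along a sequence of sites generate a countably generated $\sigma$-field. Their laws therefore have jointly measurable densities with respect to the marginal law, and each density is almost surely positive. By Fubini's theorem, the posterior given all the data almost surely has a $\Pi$-almost everywhere positive density with respect to $\Pi$. By martingale convergence, it is the weak limit of the posteriors given the first $m$ sites.

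(b) The field $\eta/\sqrt\phi$ has expansion

$$\frac{1-e^{-\phi|x|}}{\phi}=|x|-\frac\phi2|x|^2+\frac{\phi^2}6|x|^3-\cdots.$$

Its only irregular term below $\beta^*=3$ is $|x|$, so the rules defining $\ell$ and $S_\epsilon$ do not involve $\phi$. Here $2\gamma=4<d-1/2$, and Proposition 6 gives the first claim.

Each $L_i$ has law $\mathbf q_\phi$. Let $i$, $j$ and $w$ range over countable families as in the preceding proof, and apply Lemma 4(b). Under the joint law with prior $\Pi$, the parameter $\phi$ is then almost surely a measurable function of the labels at the dense sites, on the event that some $L_i$ is nonconstant. On this event its conditional law given those labels is $\delta_\phi$. Martingale convergence completes the proof.
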